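# WHEN WORLDS CANCEL: SHARP STABILITY LAWS FOR ATTRIBUTION IN SUM-KERNEL SURROGATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization with a sum of kernels splits each prediction into one contribution per kernel, or "world", and the magnitudes of these contributions are read as local attributions. This reading is unsafe if large contributions can cancel. We ask whether the size of a prediction controls the sizes of its parts, uniformly over data sets. For every finite population of anisotropic squared exponential worlds, we show that the edges of a polyhedron built from the lengthscales decide the answer. Attribution is stable in every $L^p$, exactly for $1<p<\infty$, or only in $L^2$. In the last case, a Kakeya construction lets one world carry asymptotically one quarter of the prediction's energy in arbitrarily tall spikes that the other worlds cancel, and one quarter is optimal. With $r$ spectral features on the $d$-torus, $d\ge3$, a generic population without a world that is shortest in every coordinate has sup-norm amplification $\Theta(r^{(d-2)/(2d-2)})$. Adding one Matérn world makes the amplification bounded. Truncating the summed kernel preserves this stability, whereas truncating differently shaped worlds separately raises the amplification to $\Theta(r^{(d-1)/(2d)})$.

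## 1 INTRODUCTION

Gaussian process (GP) surrogates often use a sum of kernels to represent several kinds of structure at once (Rasmussen & Williams, 2006). The posterior mean then decomposes as $\mu=\sum_m c_m$, and the components $c_m$ are plotted to explain the fit (Duvenaud et al., 2013).

Multiverse Bayesian Optimization (MvBO; Anonymous, 2027) uses this decomposition in a distinctive way. Its data-mixture model assigns each skill a squared exponential (SE) world with short lengthscales on that skill's coordinates. It truncates every world separately to equally many spectral features, and reports $|c_m(x)|$ as the local contribution of world $m$. Its authors caution that components may offset each other, but do not quantify the effect.

We ask: *if the prediction is small everywhere, how large can one world's contribution be?* The answer depends sharply on both the lengthscale pattern and the truncation rule. Our main contributions are:

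- We classify all finite populations of axis-aligned SE worlds by the $L^p$ stability of their attributions. The worst-case relative energy of cancelling spikes is always either $0$ or $1/4$ (Theorem 1).
- We determine the amplification of generic SE populations with $r$ features, up to constant factors (Theorem 2).
- We prove that separate truncation makes attribution polynomially unstable in populations for which exact inference and truncation of the sum are both stable (Theorem 3).

## 2 PRELIMINARIES

**Sum-kernel regression.** Let $k_1,\dots,k_M$ be stationary kernels and $k_+=\sum_m k_m$. For a finite data set $\mathcal D=\{(x_i,y_i)\}$ with Gram matrix $\mathbf K_+$ and noise variance $\sigma^2>0$, set $\boldsymbol\alpha=(\mathbf K_++\sigma^2\mathbf I)^{-1}\mathbf y$. Then
$$c_m(x)=\sum_i\alpha_ik_m(x-x_i),\qquad \mu(x)=\sum_i\alpha_ik_+(x-x_i).\tag{1}$$
Every coefficient vector $\boldsymbol\alpha$ arises from some $\mathbf y$.

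**Kernel worlds.** Write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. A world on $\mathbb R^d$ with lengthscales $\ell_{mi}>0$ has
$$a_m=2\pi^2(\ell_{m1}^2,\dots,\ell_{md}^2),\qquad Q_m(\xi)=\sum_i a_{mi}\xi_i^2 .$$
Its spectral density $S_m=\hat k_m$ is $A_me^{-Q_m}$ for an SE world, where $A_m>0$. For a Matérn world of smoothness $\nu_m>0$, it is $A_m(1+Q_m/\nu_m)^{-\nu_m-d/2}$. We put $S_+=\sum_mS_m$. Constants in $\lesssim$ and $\asymp$ may depend on $d$ and the population.

## 3 MEASURING CANCELLATION BETWEEN WORLDS

We first express each contribution as a fixed filter applied to the prediction, then define the quantities that measure cancellation.

### 3.1 The Attribution Operator

Taking Fourier transforms in Eq. (1) gives the classical Wiener-filter identity
$$\hat c_m=w_m\hat\mu,\qquad w_m=S_m/S_+ .\tag{2}$$
We write $c_m=T_m\mu$. The operator $T_m$ depends on neither the queries nor the noise level. Define the *amplification* and the *spike energy* by
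$$\Gamma_p=\max_m\sup_{\mathcal D}\frac{\|c_m\|_p}{\|\mu\|_p},\qquad
\mathcal E=\lim_{K\to\infty}\max_m\sup_{\mathcal D}\frac{1}{\|\mu\|_2^2}\int_{\{|c_m|>K\|\mu\|_\infty\}}c_m^2 ,\tag{3}$$
where the suprema range over finite data sets with $\mu\ne0$. Infinite $\Gamma_\infty$ allows spikes of negligible energy, so $\mathcal E>0$ is a stronger failure.

### 3.2 The Lengthscale Polyhedron

For SE worlds, define
$$\mathcal N=\operatorname{conv}\{a_1,\dots,a_M\}+[0,\infty)^d .$$
Let $s$ be the largest number of nonzero coordinates in the direction of an edge of $\mathcal N$. Unbounded edges are parallel to coordinate axes, while the direction of a bounded edge has coordinates of both signs. Thus $s=1$ exactly when one world has a smallest lengthscale in every coordinate. For two worlds that are each shorter in some coordinate, $s$ counts the coordinates in which they differ.

### 3.3 Aggregate and Separate Truncation

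To study finite features, we periodize the kernels on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The spectral features are then Fourier modes with eigenvalues $S_m(\xi)$, $\xi\in\mathbb Z^d$. World $m$ retains a finite symmetric set $U_m$ and uses the kernel $\sum_{\xi\in U_m}S_m(\xi)e(\xi\cdot x)$.

**Aggregate truncation** keeps the leading modes of $k_+$. Every $U_m$ equals $\{\xi:S_+(\xi)\ge\tau\}$, and $r$ is the size of this set.

**Separate truncation** keeps each world's own leading modes, with asymptotically equal budgets. Let $E_m$ be the sublevel ellipsoid of $Q_m$ with volume one. Then $U_m=\mathbb Z^d\cap NE_m$ and $r=\sum_m|U_m|\sim MN^d$.

We write $\Gamma^{\rm agg}(r)$ and $\Gamma^{\rm sep}(r)$ for the resulting values of $\Gamma_\infty$. Cauchy–Schwarz bounds both by $\sqrt r$.

## 4 STABILITY ANALYSIS

We analyze exact inference first, then the growth of amplification with the number of features.

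### 4.1 Assumptions

**Assumption 1** (SE population). *All worlds are SE, with distinct vectors $a_m$.*

**Assumption 2** (General position). *For $l\ne m$, every coordinate of $a_l-a_m$ is nonzero. For distinct $l,l',m$, every $2\times2$ minor of the matrix with rows $a_l-a_m$ and $a_{l'}-a_m$ is nonzero.*

**Assumption 3** (One roughest world). *World 1 is Matérn. Every other world is SE, or Matérn with $\nu_m>\nu_1$.*

Assumption 2 holds for almost every choice of lengthscales. Assumption 3 is an alternative to Assumption 1.

### 4.2 Exact Inference and the Zero–Quarter Law

**Lemma 1** (Energy bounds). *For every population, $\Gamma_2\le1$ and $\mathcal E\le1/4$. If $\Gamma_p<\infty$ for some $p\in(2,\infty]$, then $\mathcal E=0$.*

**Theorem 1** (Classification of SE populations). *Under Assumption 1, for all positive amplitudes and $p\in[1,\infty]$:*

1. *If $s=1$, then $\Gamma_p<\infty$ for every $p$, and $\mathcal E=0$.*
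2. *If $s=2$, then $\Gamma_p<\infty$ exactly when $1<p<\infty$, and $\mathcal E=0$.*
3. *If $s\ge3$, then $\Gamma_p<\infty$ exactly when $p=2$, and $\mathcal E=1/4$.*

*Proof sketch.* At high frequencies, the world with the smallest $Q_m$ receives almost all the credit. A bounded edge $[a_1,a_2]$ therefore creates a sharp switch across the cone $Q_1=Q_2$. When $s\le2$, these cones are pairs of hyperplanes, and $w_m$ is a smooth function of Marcinkiewicz multipliers. When $s\ge3$, some cone has a continuum of normal directions. On wave packets at that cone, $2T_1-I$ acts as a Hilbert transform along the normal. This moves nearly all the energy of disjoint packets into a Kakeya set of arbitrarily small measure. Appendix A gives the full proofs.

### 4.3 Dependence on Feature Dimension

**Theorem 2** (Sharp rate for generic SE populations). *Let $d\ge3$ and let Assumptions 1 and 2 hold. If $s=1$, then $\Gamma^{\rm agg}(r)=O(1)$. Otherwise, as $r\to\infty$,*
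$$\Gamma^{\rm agg}(r)\asymp r^{\frac{d-2}{2(d-1)}} .\tag{4}$$

*Proof sketch.* Smooth each switch over an angle $1/\Lambda$. The smoothed filter has norm of order $\Lambda^{(d-2)/2}$, and the lattice points within that angle contribute at most order $(r/\Lambda)^{1/2}$. These terms balance at $\Lambda^{d-1}=r$. For the lower bound, the smoothed filter's spatial kernel concentrates near the dual cone. Up to a small multiple of the balancing scale, this cone wraps around the torus almost without self-overlap, so periodization cannot cancel its mass.

The rate involves no logarithms and no Diophantine condition on the lengthscales.

**Theorem 3** (The cost of separate truncation). *Let $d\ge2$ and let Assumption 3 hold. Then $\Gamma_p<\infty$ for all $p\in[1,\infty]$, and $\Gamma^{\rm agg}(r)=O(1)$. If all lengthscale vectors are proportional, then $\Gamma^{\rm sep}(r)=O(1)$. Otherwise, as $r\to\infty$,*
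$$\Gamma^{\rm sep}(r)\asymp r^{\frac{d-1}{2d}} .\tag{5}$$

*Proof sketch.* The roughest world dominates all high frequencies, so no sharp switch occurs. Separate truncation creates one, because a frequency just outside that world's ellipsoid is credited entirely to the worlds that retain it. The ellipsoid's curvature gives the exponent.

## 5 RELATED WORK

**Component decompositions.** Equation (2) goes back to Wiener (1949), and its geostatistical counterpart is factorial kriging (Matheron, 1982). Near-cancellation in additive models is known as concurvity (Buja et al., 1989), and Lu et al. (2022) impose orthogonality to make additive GP components identifiable. Those components depend on different subsets of inputs, whereas ours share all inputs and are always stable in $L^2$. Karvonen & Oates (2026) argue against the SE kernel on grounds that include ill-conditioning. The instability in Theorem 1 instead depends on the relation between several kernels.

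**Fourier multipliers.** Fefferman (1971) used Kakeya sets and wave packets to show that the ball multiplier is bounded only on $L^2$, and the same conclusion is known for sharp cone multipliers. The negative part of Theorem 1 uses his idea, with a digit construction of the kind in Keich (1999). We add the connection to attribution, the converse for arbitrary populations, and the exact constant $1/4$. Polyhedra with $s\le2$ are called *polybasic* in combinatorial optimization (Fujishige et al., 2004).

**Lebesgue constants.** Maran & Szepesvári (2026) control misspecified kernel bandits through the sup-norm of the map from the objective to the prediction. We study the subsequent map from the prediction to a component. For Fourier sums of degree $N$, the classical orders are $\log^dN$ for polyhedra (see Kolomoitsev & Lomako, 2018) and $N^{(d-1)/2}$ for boundaries with nonvanishing Gaussian curvature (Yudin, 1975; Liflyand, 2006). Theorem 3 reduces to the latter mechanism. Liflyand & Podkorytov (2026) study power growth for hyperbolic crosses. Our cones have zero Gaussian curvature and give the intermediate order $N^{d(d-2)/(2d-2)}$, for which we know no earlier source.

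## 6 APPLICATIONS

**Two worlds in three dimensions.** SE worlds with lengthscales $(1,1,2)$ and $(2,2,1)$ have $s=3$. Hence $\mathcal E=1/4$ and $\Gamma^{\rm agg}(r)\asymp r^{1/4}$. In one or two dimensions, every population under Assumption 1 has $\mathcal E=0$.

**Skill-aligned worlds.** Suppose each SE world shortens one coordinate of a common lengthscale vector, with different worlds using different coordinates. For $M\ge2$ this gives $s=2$. MvBO's three skill worlds each shorten two coordinates, one per training stage, which gives $s=4$. The second stage therefore changes their spike energy from $0$ to $1/4$.

**The full data-mixture population.** MvBO adds an isotropic SE world and a Matérn-$5/2$ world to the skill worlds. This list of kernels on $\mathbb R^6$ satisfies Assumption 3, so the Matérn world stabilizes exact attribution. On $\mathbb T^6$, however, Theorem 3 gives $\Gamma^{\rm sep}(r)\asymp r^{5/12}$, while $\Gamma^{\rm agg}(r)=O(1)$.

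## 7 CONCLUSION

For SE worlds, whether a prediction controls its contributions can be read from the edges of the lengthscale polyhedron. A single roughest Matérn world restores control, and separate truncation can remove it again. In the periodic model, retaining one common set of modes and dividing each coefficient according to Eq. (2) avoids that loss.

## LIMITATIONS AND FUTURE WORK

Our results are worst-case over data sets, and the extremal responses may be very unlikely under the prior. The finite-feature rates are asymptotic and concern Fourier features on the torus. They do not show that MvBO's reported plots, which use ten Nyström features per world on a product of simplices, are inaccurate. Domains with boundary, rational quadratic worlds, and sharp rates outside general position are not covered.

## A MATHEMATICAL APPENDIX

### A.1 The Attribution Operator: Formal Properties

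For a function $a$ on a Euclidean space, let $\|a\|_{\mathbb R}$ be the total variation of the measure whose Fourier transform is $a$. Define $\|a\|_{\mathbb Z}$ likewise for functions on $\mathbb Z^d$, using measures on $\mathbb T^d$. We use three standard facts.

- Composition with a linear map does not increase $\|\cdot\|_{\mathbb R}$.
- Functions with support in a fixed compact set and uniformly bounded derivatives of each order have bounded $\|\cdot\|_{\mathbb R}$.
- Periodization gives $\|a|_{\mathbb Z^d}\|_{\mathbb Z}\le\|a\|_{\mathbb R}$, and Parseval's identity gives $\|a\|_{\mathbb Z}\le\|a\|_{\ell^2}$.

**Lemma 2** (Attainable predictions). *Under Assumption 1, posterior means are dense in the real Schwartz space, on which each $T_m$ is continuous. Moreover, $\Gamma_p=\Gamma_{p'}$ for conjugate exponents.*

*Proof.* A tempered distribution $u$ that annihilates all translates of $k_+$ satisfies $S_+\hat u=0$. Since $S_+$ is smooth and positive, $u=0$, and Hahn–Banach gives density. The identity $\nabla w_m=w_m(\sum_lw_l\nabla Q_l-\nabla Q_m)$ shows inductively that all derivatives of $w_m$ grow at most polynomially, which gives continuity. Thus $\Gamma_p$ can be computed over real Schwartz functions. Duality follows because $w_m$ is real and even. □

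**Lemma 3** (Truncated models). *Let $U=\bigcup_mU_m$ and $\tilde w_m=S_m1_{U_m}/\sum_lS_l1_{U_l}$ on $U$. Let $W_m$ be any extension of $\tilde w_m$ to $\mathbb Z^d$, and let $v\ne0$ be supported in $U$. The sup-norm amplification $\Gamma$ satisfies*
$$\max_m\|\tilde w_mv\|_{\mathbb Z}/\|v\|_{\mathbb Z}\le\Gamma\le\max_m\|W_m\|_{\mathbb Z}.$$

*Proof.* The upper bound follows from $\hat c_m=W_m\hat\mu$. The posterior means are all real trigonometric polynomials with spectrum in $U$. The bound $\|c_m\|_\infty\le\Gamma\|\mu\|_\infty$ extends to complex polynomials by rotating and taking real parts. Apply it at $x=0$ to $\check v*G$, and take the supremum over $\|G\|_\infty\le1$. □

### A.2 Proofs for Section 4.2

#### A.2.1 Proof of Lemma 1

Since $0\le w_m\le1$, Plancherel's theorem gives $\|c_m\|_2\le\|\mu\|_2$ and $\|2c_m-\mu\|_2\le\|\mu\|_2$. On the set in Eq. (3), $|2c_m-\mu|\ge(2-1/K)|c_m|$, so $\mathcal E\le1/4$. For finite $p>2$, the integral in Eq. (3) is at most
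$$(K\|\mu\|_\infty)^{2-p}\,\Gamma_p^p\|\mu\|_p^p\le K^{2-p}\Gamma_p^p\|\mu\|_2^2 .$$
For $p=\infty$, the set is empty once $K>\Gamma_\infty$. □

#### A.2.2 Proof of Theorem 1: Stability

Assume $s\le2$ and write $u=(\xi_1^2,\dots,\xi_d^2)$. Every vertex of $\mathcal N$ is some $a_v$. Let $\mathcal B_v$ contain one direction vector for each edge leaving it. These vectors generate the tangent cone, so $a_l-a_v=\sum_{b\in\mathcal B_v}c_{vlb}\,b$ with $c_{vlb}\ge0$.

Choose smooth $\chi,\tilde\chi:\mathbb R\to[0,1]$ that vanish near $-\infty$, with $\chi=1$ on $[0,\infty)$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Set $Z_{vv}=1$ and
$$\theta_v=\prod_{b\in\mathcal B_v}\chi(b\cdot u),\qquad Z_{vl}=\prod_{b\in\mathcal B_v}\tilde\chi(b\cdot u)e^{-c_{vlb}\,b\cdot u}\quad(l\ne v).$$
A vertex minimizing $a_v\cdot u$ has $\theta_v=1$. Wherever $\theta_v\neq0$, we have $Z_{vl}=e^{Q_v-Q_l}$. Therefore
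$$w_m=\sum_v\frac{\theta_v}{\sum_{v'}\theta_{v'}}\cdot\frac{A_mZ_{vm}}{\sum_lA_lZ_{vl}},$$
and the two denominators are at least $1$ and $A_v$.

It follows that $w_m=G(h_1(b_1\cdot u),\dots,h_J(b_J\cdot u))$, where each $b_j$ is an edge direction and each $h_j$ is real with Schwartz derivative. The function $G$ is smooth near the compact closure of the range of its arguments, so we may take $G\in C_c^\infty(\mathbb R^J)$. Fourier inversion gives
$$w_m=\int\hat G(\tau)\prod_je\big(\tau_jh_j(b_j\cdot u)\big)\,d\tau .$$
Since $\hat G$ decays rapidly, it suffices to bound the multiplier norm of each factor polynomially in $\tau_j$.

If $b$ is the $i$th coordinate vector, then $e(\tau h(\xi_i^2))-e(\tau h(+\infty))$ has $H^1(\mathbb R)$ norm $O(|\tau|)$. The factor thus has $\|\cdot\|_{\mathbb R}\lesssim1+|\tau|$. When $s=1$, this proves $\|w_m\|_{\mathbb R}<\infty$ and hence stability for all $p$.

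Otherwise $b$ has two nonzero coordinates of opposite signs, and a linear change of variables gives $b\cdot u=\eta_1\eta_2$. The function $g=e(\tau h(\eta_1\eta_2))$ satisfies $|\eta^\beta\partial^\beta g|\lesssim(1+|\tau|)^2$ for $\beta\in\{0,1\}^2$. By the Marcinkiewicz theorem (Stein, 1970, Ch. IV), these bounds control its $L^p$ multiplier norm for $1<p<\infty$. Lemma 1 now gives $\mathcal E=0$ whenever $s\le2$. □

#### A.2.3 Proof of Theorem 1: Instability

**A half-space limit.** Let $[a_1,a_2]$ be a bounded edge, and put $P=Q_2-Q_1=\sum_ib_i\xi_i^2$. A linear functional that is minimized over $\mathcal N$ exactly on this edge has positive coordinates. Let $\mathcal W$ be the set of $\xi\in(0,\infty)^d$ for which $(\xi_i^2)_i$ is such a functional. It is a nonempty, dilation-invariant, relatively open subset of $\{P=0\}$.

Fix $\xi\in\mathcal W$. A world off the edge has $Q_l(\xi)>Q_1(\xi)$. For a world $l\ne1$ on the edge, $Q_l-Q_1$ is a positive multiple of $P$. Since $P(R\xi+\eta)=R\nabla P(\xi)\cdot\eta+P(\eta)$,
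$$\lim_{R\to\infty}w_1(R\xi+\eta)=1\{\nabla P(\xi)\cdot\eta>0\}\quad\text{if }\nabla P(\xi)\cdot\eta\ne0 .\tag{6}$$
Hence $w_1$ is not uniformly continuous. If $\Gamma_\infty$ were finite, Lemma 2 would make $f\mapsto T_1f(0)$ a finite measure, whose Fourier transform is uniformly continuous. Thus $\Gamma_1=\Gamma_\infty=\infty$ when $s\ge2$, which completes case 2.

For $\varphi\in L^2$, Eq. (6) and dominated convergence also give
$$T_1[\varphi\,e(R\xi\cdot x)]=\tfrac12(\varphi+iH_{\nabla P(\xi)}\varphi)\,e(R\xi\cdot x)+o_{L^2}(1),\tag{7}$$
where $H_v$ is the Hilbert transform in direction $v$.

**Directions.** Suppose $s\ge3$, and choose the edge and coordinates so that $b_1b_2b_3\ne0$. Vary $\xi_2$ and adjust $\xi_3$ to stay in $\mathcal W$. The slope $b_2\xi_2/(b_1\xi_1)$ then covers an interval. After a linear change of $x$, which preserves the ratios in Eq. (3), the normals include multiples of $(1,a,\gamma(a))$ for every $a\in[0,1]$, with $\gamma$ bounded.

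**A profile that the Hilbert transform displaces.** Let $h(t)=t^{-1/2}1_{[\delta,1]}(t)$, so that $\|h\|_2^2=\log(1/\delta)$. For $t>0$,
$$|Hh(-t)|=\frac{2}{\pi\sqrt t}\Big(\arctan\frac1{\sqrt t}-\arctan\sqrt{\frac\delta t}\Big).$$
On $[L\delta,1/L]$ this equals $(1-O(L^{-1/2}))t^{-1/2}$. Since $L$ is arbitrary and $H$ is an isometry,
$$\int_{-1}^0(Hh)^2\Big/\|h\|_2^2\to1\qquad(\delta\to0).\tag{8}$$

**Tubes.** For $\omega\in\{0,1\}^n$, let $L_\omega(t)=\sum_{i=1}^n\omega_i2^{-i}(t+1-i/n)$, with slope $a_\omega\in[0,1]$. Write $x=(x_1,x_2,x'')$ and define
$$\mathcal T_\omega=\{|x_2-L_\omega(x_1)|<\delta2^{-n-1},\ x''-\gamma(a_\omega)x_1\in[0,1]^{d-2}\}.$$
If $t\ge\delta$ and two strings first differ at digit $k$, their lines differ by at least $(t+1-k/n)2^{-n}\ge\delta2^{-n}$. The tubes are therefore disjoint on $\{x_1\ge\delta\}$.

If $t+1\in((k-1)/n,k/n]$, the digits after $k$ change $L_\omega(t)$ by at most $3\cdot2^{-k}/n$. The first $k$ digits have $2^k$ choices, so the $x_2$-sections of all tubes together have measure at most $6/n+2^{k-n}$. Integrating shows that $Z_n=\bigcup_\omega\mathcal T_\omega\cap\{-1\le x_1\le0\}$ has measure $O(1/n)$.

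**The prediction.** Let $\xi_\omega\in\mathcal W$ have its normal parallel to $\mathcal T_\omega$, and set
$$f_R(x)=\sum_\omega h(x_1)1_{\mathcal T_\omega}(x)\cos(2\pi R\xi_\omega\cdot x).$$
Disjointness gives $\|f_R\|_\infty\le\delta^{-1/2}$. The Hilbert transform along a tube replaces $h$ by $\pm Hh$. The frequencies $\pm\xi_\omega$ are distinct, and the cross-sections have total measure $\delta$. Equation (7) and the Riemann–Lebesgue lemma therefore give, as $R\to\infty$,
$$\|f_R\|_2^2\to\frac\delta2\|h\|_2^2,\qquad\int_{Z_n}(T_1f_R)^2\to\frac\delta8\int_{-1}^0(Hh)^2 .$$
Mollify $f_R$ and apply Lemma 2. This yields a posterior mean with $\|\mu\|_\infty\le2\delta^{-1/2}$ for which both quantities are arbitrarily close to these limits.

The part of $Z_n$ where $|c_1|\le K\|\mu\|_\infty$ contributes $O(K^2/(\delta n))$ to the second integral. For fixed $K$, let $n\to\infty$ and then $\delta\to0$. Equation (8) gives $\mathcal E\ge1/4$. Lemma 1 gives equality, as well as $\Gamma_p=\infty$ for $p>2$. Duality covers $p<2$. □

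### A.3 Proof of Theorem 2

The case $s=1$ follows from $\|w_m\|_{\mathbb R}<\infty$ and Lemma 3. For the other case, put $N=r^{1/d}$ and $\kappa=(d-2)/2$. For large $r$, the retained set contains all lattice points in a ball of radius $cN$ and lies in a ball of radius $CN$. Throughout, $d\ge3$, $P=\sum_ib_i\xi_i^2$ has nonzero real coefficients, and $P^*(z)=\sum_iz_i^2/b_i$.

#### A.3.1 Lattice Points and Overlaps

The first lemma is a routine use of the method of Davenport & Heilbronn (1946).

**Lemma 4** (Counting near a cone). *For $R\ge1$ and $t>0$,*
$$\#\{\xi\in\mathbb Z^d:|\xi|\le R,\ |P(\xi)|\le t\}\lesssim R^{d-2}(t+\sqrt R).$$

*Proof.* We may assume $R\ge2$ and $t\ge\sqrt R$. Fix all but three coordinates, and let $\theta(\alpha)=\sum_{n\in\mathbb Z}e^{-\pi n^2/R^2}e(\alpha n^2)$. A Fejér majorant and Hölder's inequality bound the remaining count by $Ct\int_{|\alpha|\le C/t}|\theta|^3$, uniformly in the fixed coordinates.

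By Dirichlet's theorem, $\alpha=a/q+\beta$ with $(a,q)=1$, $q\le R$, and $|\beta|\le1/(qR)$. Put $z=R^{-2}-2i\beta$, so that $\operatorname{Re}(1/(q^2z))\ge1/5$. Poisson summation and the bound $\sqrt{2q}$ for quadratic Gauss sums give
$$|\theta(\alpha)|\lesssim(q|z|)^{-1/2}\sum_{j\in\mathbb Z}e^{-\pi j^2/5}\lesssim Rq^{-1/2}(1+R^2|\beta|)^{-1/2}.$$
Each fraction contributes $O(Rq^{-3/2})$ to the integral. Apart from $0/1$, only $O(q/t)$ fractions with denominator $q$ occur. The integral is therefore $O(R+R^{3/2}/t)=O(R)$. Summing over the fixed coordinates finishes the proof. □

For $1\le\Lambda\le N^{3/2}$, summing Lemma 4 over dyadic levels gives
$$\sum_{|\xi|\le CN}\big(1+\Lambda|P(\xi/N)|\big)^{-2}\lesssim N^d/\Lambda .\tag{9}$$

**Lemma 5** (Volume near a cone). *Let $\gamma=1-3/(2d)$. For unit vectors $v$ and $\varepsilon,\delta>0$,*
$$\big|\{|y|\le1:|P^*(y)|\le\varepsilon,\ |v\cdot y|\le\delta\}\big|\lesssim\varepsilon\min(1,\delta)^\gamma .$$
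*In particular, $|\{|y|\le R:|P^*(y)|\le\varepsilon\}|\lesssim\varepsilon R^{d-2}$ for all $R>0$.*

*Proof.* Assume $\delta\le1$. Majorize the ball by a Gaussian and the two constraints by Fejér kernels. The Gaussian integral satisfies
$$\Big|\int e(\alpha P^*(y)+\beta v\cdot y)e^{-\pi|y|^2}dy\Big|\lesssim(1+|\alpha|)^{-d/2}e^{-c\beta^2/(1+\alpha^2)}.$$
Integrating over $|\beta|\le1/\delta$ bounds the volume by
$$C\varepsilon\delta\int(1+|\alpha|)^{-d/2}\min(\delta^{-1},1+|\alpha|)\,d\alpha.$$
This is $O(\varepsilon\sqrt\delta)$ for $d=3$ and $O(\varepsilon\delta\log(2/\delta))$ for $d\ge4$. The last claim follows by taking $\delta=1$ and scaling. □

**Lemma 6** (Few self-overlaps). *Let $V\ge2$, $\rho\ge1$, and $0<\eta=\varepsilon\rho^d\le1$. For $Y=\{V^{-1}\le|y|\le V,\ |P^*(y)|\le V\varepsilon\}$,*
$$\sum_{n\in\mathbb Z^d\setminus\{0\}}|Y\cap(Y-n/\rho)|\lesssim_V\varepsilon\sqrt\eta .$$

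*Proof.* Put $h=n/\rho$ and $q_n=|P^*(h)|+\varepsilon$. Only $|h|\le2V$ matters. If $y=t\omega$ with $|\omega|=1$, and both $y$ and $y+h$ lie in $Y$, then
$$|t\,\nabla P^*(h)\cdot\omega+P^*(h)|\le2V\varepsilon .$$
Thus $|P^*(\omega)|\lesssim\varepsilon$ and $|\nabla P^*(h)\cdot\omega|\lesssim q_n$. By Lemma 5, such directions have spherical measure $O(\varepsilon(q_n/|h|)^\gamma)$.

For each direction, the admissible $t$ have measure $O(\varepsilon/q_n)$. This is trivial if $|P^*(h)|\le4V\varepsilon$. Otherwise it follows because $|\nabla P^*(h)\cdot\omega|\ge|P^*(h)|/(2V)$. Hence
$$|Y\cap(Y-h)|\lesssim\varepsilon^2q_n^{\gamma-1}(\rho/|n|)^\gamma .$$

By Lemma 4, at most $CR^{d-2}(q\rho^2+\sqrt R)$ vectors with $|n|\le R$ have $q_n\le q$. Summing over dyadic $q\in[\varepsilon,C]$ gives
$$\sum_{R/2<|n|\le R}q_n^{\gamma-1}\lesssim\rho^2R^{d-2}+\varepsilon^{\gamma-1}R^{d-3/2}.$$
Summing over dyadic $R\lesssim\rho$ bounds the total overlap by a constant times
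$$\varepsilon^2(\rho^d+\varepsilon^{\gamma-1}\rho^{d-3/2})=\varepsilon(\eta+\eta^\gamma).$$
The claim follows because $\gamma\ge1/2$. □

#### A.3.2 The Upper Bound

Fix $m$ and set $P_l=Q_l-Q_m$ for $l\ne m$. Let $\Psi\in C_c^\infty$ equal one on the ball of radius $C$. Let $\chi$ be a smooth step from $0$ on $(-\infty,-1]$ to $1$ on $[1,\infty)$. For $1\le\Lambda\le N^{3/2}$, define
$$W_\Lambda(\zeta)=\Psi(\zeta)\prod_{l\ne m}\chi(\Lambda P_l(\zeta)).$$
The share $w_m$ differs from $\prod_l1\{P_l>0\}$ by $O(\sum_le^{-|P_l|})$. Equation (9) therefore gives
$$\|w_m\Psi(\cdot/N)-W_\Lambda(\cdot/N)\|_{\ell^2}\lesssim(N^d/\Lambda)^{1/2}.$$
We will show that $\|W_\Lambda\|_{\mathbb R}\lesssim\Lambda^\kappa$. Lemma 3 with $\Lambda=N^{d/(d-1)}\le N^{3/2}$ then gives the upper bound in Eq. (4).

**Dyadic decomposition.** Split $\Psi$ into a piece on $|\zeta|\lesssim\Lambda^{-1/2}$ and dyadic annuli. After rescaling, the inner piece contributes $O(1)$. On the annulus of radius $2^{-j}$, rescaling replaces $\Lambda$ by $4^{-j}\Lambda$. Since $\kappa>0$, it suffices to treat one fixed annular cutoff $\psi$ in place of $\Psi$.

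Expand each step by telescoping with the compactly supported function $\chi(t)-\chi(t/2)$. We obtain a sum of terms
$$\psi(\zeta)\prod_{l\ne m}h_l(\lambda_lP_l(\zeta)),\tag{10}$$
where each $\lambda_l$ runs over the numbers $2^{-j}\Lambda\ge1/2$. The $h_l$ belong to a fixed finite subset of $C_c^\infty(\mathbb R)$. This includes the coarsest factor, which can be cut off because $P_l$ is bounded on the annulus.

**One sector.** Let $\lambda=\max_l\lambda_l$. Following Seeger et al. (1991), split Eq. (10) smoothly into boundedly overlapping sectors of angle $c\lambda^{-1/2}$. In the sector around a unit vector $\omega$, write $\zeta=t\omega+v$ with $v\perp\omega$. Then $t\asymp1$, $|v|\lesssim\lambda^{-1/2}$, and
$$\lambda_lP_l(\zeta)=t\,s_l+\frac{\lambda_l}{\lambda}P_l(\sqrt\lambda\,v),\qquad s_l=\lambda_l\big(tP_l(\omega)+\nabla P_l(\omega)\cdot v\big).$$
Regard $t$, $\sqrt\lambda v$, and the $s_l$ as independent variables. As a function of these, the sector piece has uniformly bounded support and derivatives. Since they are all linear in $\zeta$, the piece has $\|\cdot\|_{\mathbb R}=O(1)$.

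**Counting sectors.** A nonzero piece has its spherical cap inside $\{|P_l|\lesssim\lambda_l^{-1/2}\}$ for every $l$. Each $P_l$ has nonzero tangential gradient at its zeros on the sphere. The constraint with $\lambda_l=\lambda$ thus leaves $O(\lambda^{(d-1)/2}\lambda^{-1/2})=O(\lambda^\kappa)$ sectors. Summing over $\lambda$ proves the claim for $M=2$.

For $M\ge3$, a common zero of $P_l$ and $P_{l'}$ on the sphere has at least two nonzero coordinates. Assumption 2 then makes their gradients independent, and both are tangent to the sphere by Euler's identity. If $\lambda'$ is the second largest scale, this transversality leaves $O(\lambda^\kappa\lambda'^{-1/2})$ sectors. The remaining scales have $O(\log^M(4\lambda'))$ choices. Summing over dyadic $\lambda'\le\lambda\le\Lambda$ gives $O(\Lambda^\kappa)$. □

#### A.3.3 The Lower Bound

Take a bounded edge $[a_1,a_2]$ and $P=Q_2-Q_1$. By Assumption 2, $P$ is nondegenerate and no third world lies on the edge. Choose a real $\psi\in C_c^\infty(\{0<|\zeta|<c\})$ that is nonzero at a point of $\mathcal W$ and supported close to it. Then $Q_l-Q_1$ is bounded below by a positive constant on $\operatorname{supp}\psi$ for $l\ge3$. Hence, on $N\operatorname{supp}\psi$,
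$$|2w_1-1-\operatorname{sgn}P|\lesssim(1+|P|)^{-1}.\tag{11}$$
Put $a=(2w_1-1)\psi(\cdot/N)$. Lemma 3 gives $\|a\|_{\mathbb Z}\lesssim\Gamma^{\rm agg}+1$, so it suffices to bound $\|a\|_{\mathbb Z}$ from below. Define $\Lambda$ by $\Lambda^{d-1}=\eta N^d$, where the constant $\eta\in(0,1]$ is chosen later.

**Step 1: smoothing.** Let $\beta$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Set
$$\Phi(t)=\int\beta(\alpha)\frac{\sin2\pi\alpha t}{\pi\alpha}\,d\alpha,\qquad\phi(t)=\Phi(t)-\Phi(t/2).$$
Then $\Phi-\operatorname{sgn}$ decays rapidly, and $\hat\phi(\alpha)=(\beta(\alpha)-\beta(2\alpha))/(i\pi\alpha)$ is supported in $1/2\le|\alpha|\le2$. Define Schwartz functions $F$ and $g_\lambda$ by
$$\hat F=\Phi(\Lambda P)\psi,\qquad \hat g_\lambda=\phi(\lambda P)\psi.$$
Telescoping gives $F=F_0+\sum_\lambda g_\lambda$, where $\lambda=2^{-j}\Lambda\ge1$ and $\|F_0\|_1=O(1)$.

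The function $D(z)=N^{-d}\sum_\xi a(\xi)e(\xi\cdot z/N)$ has $L^1([0,N]^d)$ norm $\|a\|_{\mathbb Z}$. Poisson summation, Parseval's identity, and Eqs. (9) and (11) give
$$D=\sum_{n\in\mathbb Z^d}F(\cdot+Nn)+\Delta,\qquad\|\Delta\|_{L^2([0,N]^d)}\le C\Lambda^{-1/2},\tag{12}$$
with $C$ independent of $\eta$.

**Step 2: concentration near the dual cone.** Let $B=\operatorname{diag}(b_i)$ and $\hat\psi_h=\hat\psi\,e(-hP^*/4)$. Completing the square gives
$$\int\psi(\zeta)e(\alpha P(\zeta)+z\cdot\zeta)\,d\zeta=c_{\operatorname{sgn}\alpha}|\alpha|^{-d/2}\,e\Big(-\frac{P^*(z)}{4\alpha}\Big)\,\psi_{1/\alpha}\Big(-\frac{B^{-1}z}{2\alpha}\Big).$$
For $|h|\le2$, the functions $\psi_h$ and their $h$-derivatives are bounded in the Schwartz space. Insert the Fourier representation of $\phi$, substitute $\alpha=\lambda/\tau$, and integrate by parts twice over $1/2\le|\tau|\le2$. For $\lambda\ge1$, this yields
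$$|g_\lambda(z)|\lesssim\lambda^{-d/2}(1+|z|/\lambda)^{-2d}(1+|P^*(z)|/\lambda)^{-2}.\tag{13}$$
Lemma 5 then gives $\|g_\lambda\|_1\lesssim\lambda^\kappa$.

**Step 3: removing overlaps.** Take $Y$ from Lemma 6 with $\varepsilon=1/\Lambda$ and $\rho=\Lambda/N$. Then $\varepsilon\rho^d=\eta$, and $\rho\ge1$ for large $N$. Let $\Omega$ consist of the points of $\Lambda Y$ that have no other $N\mathbb Z^d$-translate in $\Lambda Y$. The translates of $\Omega$ are disjoint, and $|\Lambda Y\setminus\Omega|\lesssim_V\sqrt\eta\,\Lambda^{d-1}$.

Split the sum defining $F$ at $\lambda=2^{-J}\Lambda$. Equation (13) and Lemma 5 give
$$\int_{\mathbb R^d\setminus\Omega}|F|\le C+\big(C2^{-J\kappa}+C_JV^{-1}+C_{J,V}\sqrt\eta\big)\Lambda^\kappa .$$
The terms in parentheses account for the small scales, the large scales outside $\Lambda Y$, and the large scales on $\Lambda Y\setminus\Omega$, respectively. Given $\vartheta>0$, choose $J$, then $V$, then $\eta$, so that for large $N$
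$$\int_{\mathbb R^d\setminus\Omega}|F|\le\vartheta\Lambda^\kappa .\tag{14}$$

**Step 4: a bounded test function.** Fix $L\ge2$ and put $\lambda=\Lambda/L$. Let $G$ be the $N\mathbb Z^d$-periodization of $g_\lambda1_\Omega$. Disjointness gives $G=g_\lambda$ on $\Omega$ and $\|G\|_\infty\lesssim\lambda^{-d/2}$.

Let $p$ be the density of the image of $\psi^2d\zeta$ under $P$. Since $\nabla P\ne0$ on $\operatorname{supp}\psi$, this density is bounded and continuous, and $p(0)>0$. Consequently $\|G\|_{L^2([0,N]^d)}\le\|g_\lambda\|_2\lesssim\lambda^{-1/2}$. Plancherel's theorem gives, as $N\to\infty$,
$$\lambda\int F\bar g_\lambda=\int\Phi(Lt)\phi(t)p(t/\lambda)\,dt\ \longrightarrow\ c_0:=p(0)\int\frac{\beta(\alpha)-\beta(2\alpha)}{\pi^2\alpha^2}\,d\alpha>0 .$$
The constant $c_0$ does not depend on $L$. Equations (12) and (14) now imply
$$\lambda\Big|\int_{[0,N]^d}D\bar G\Big|\ge c_0-o(1)-C\vartheta L^\kappa-CL^{-1/2}.$$
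Choose $L$ large and then $\vartheta$ small, so that the right side exceeds $c_0/2$ for large $N$. Dividing by $\lambda\|G\|_\infty$ gives
$$\|a\|_{\mathbb Z}\gtrsim\lambda^\kappa\asymp N^{d\kappa/(d-1)}=r^{(d-2)/(2d-2)}.\qquad\square$$

### A.4 Proof of Theorem 3

**Stability.** For $l\ne1$, Assumption 3 gives some $\epsilon>0$ such that
$$|\partial^\beta(S_l/S_1)(\xi)|\lesssim_\beta(1+|\xi|)^{-\epsilon-|\beta|}\quad\text{for all }\beta .$$
The same bounds hold for $w_l=(S_l/S_1)/\sum_j(S_j/S_1)$. After rescaling, the dyadic piece of either function at radius $2^j$ has norm $O(2^{-j\epsilon})$. Thus $S_l/S_1$, $w_l$, and $w_1=1-\sum_{l\ne1}w_l$ all have finite $\|\cdot\|_{\mathbb R}$.

This bounds every $\Gamma_p$. By Lemma 3, it also bounds the amplification whenever all $U_m$ coincide. That covers aggregate truncation, and separate truncation with proportional lengthscales.

**Upper bound.** Extend $\tilde w_m$ by zero. Each line parallel to a coordinate axis splits into at most $2M+1$ intervals on which the set of retaining worlds is constant. On each interval, $\tilde w_m$ is zero or equals $(1+\sum_l\rho_l)^{-1}$, where $\rho_l=S_l/S_m$ and $l$ ranges over the other retaining worlds. Its variation is at most the sum of the variations of the functions $(1+\rho_l)^{-1}$.

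As a function of $u=\xi_i^2$, each $\log S_l$ has derivative $-1/(A+Bu)$ with $A>0$ and $B\ge0$. Hence $(\log\rho_l)'$ changes sign at most once, and $\tilde w_m$ has variation $O(1)$ on each line. Since only $O(N^{d-1})$ lattice lines in each direction meet its support,
$$\sum_\xi|\tilde w_m(\xi+2^j\mathbf e_i)-\tilde w_m(\xi)|^2\lesssim2^jN^{d-1}.$$
On the shell $2^{-j-2}<\|x\|_\infty\le2^{-j-1}$, some coordinate satisfies $|e(2^jx_i)-1|\ge\sqrt2$. By Parseval's identity and Cauchy–Schwarz, the polynomial with coefficients $\tilde w_m$ has $L^1$ norm $O(2^{-j(d-1)/2}N^{(d-1)/2})$ on this shell. Summing over $j\ge0$ and applying Lemma 3 gives $\Gamma^{\rm sep}\lesssim N^{(d-1)/2}$.

**Lower bound.** If the lengthscale vectors are not all proportional, we may assume $E_2\ne E_1$. These ellipsoids have equal volumes, so an open part of $\partial E_1$ lies in the interior of $E_2$. Choose a point $\zeta_0$ there that lies on no $\partial E_l$ with $E_l\ne E_1$. Let $I=\{l:\zeta_0\in E_l\}$, and let $\psi$ be a smooth bump with small support and $\psi(\zeta_0)\ne0$. The sequence
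$$v(\xi)=\psi(\xi/N)\sum_{l\in I}S_l(\xi)/S_1(\xi)$$
is supported in $U_2$, and $\|v\|_{\mathbb Z}=O(1)$ by the stability argument. Moreover $\tilde w_1v=f(\cdot/N)$, where $f=1_{E_1}\psi$.

Let $f_N$ be the step function equal to $f(\xi/N)$ on the unit cube centered at each $\xi\in\mathbb Z^d$. Its inverse Fourier transform is $D(x)=\sum_\xi f(\xi/N)e(\xi\cdot x)$ times a product of sinc factors, so $|\check f_N|\le|D|$. The difference $f_N-f(\cdot/N)$ is $O(1)$ on $O(N^{d-1})$ boundary cubes, $O(1/N)$ on $O(N^d)$ other cubes, and zero elsewhere. Its $L^2$ norm is therefore $O(N^{(d-1)/2})$.

Since $\partial E_1$ has nonzero Gaussian curvature, stationary phase (Stein, 1993, Ch. VIII) gives $|\check f(z)|\gtrsim|z|^{-(d+1)/2}$ for large $z$ in an open cone around the normal at $\zeta_0$. For fixed $\delta<1/2$ and large $N$, it follows that
$$\int_{|x|\le\delta}|D|\ge\int_{|z|\le\delta N}|\check f|-C\delta^{d/2}N^{(d-1)/2}\ge\big(c\,\delta^{(d-1)/2}-C\delta^{d/2}\big)N^{(d-1)/2}.$$
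Choose $\delta$ small. Lemma 3 gives $\Gamma^{\rm sep}\gtrsim N^{(d-1)/2}\asymp r^{(d-1)/(2d)}$. □
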